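# Step-sizes that never decrease: a projection method with an exterior start for pseudo-monotone variational inequalities on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive step-size rules called nondecreasing in the literature still reduce a step-size that is too large. We give a projection method whose step-sizes never decrease and may be arbitrarily large from the outset. It applies to pseudo-monotone, Lipschitz continuous variational inequalities on bounded sets in Hilbert spaces, and it does not use the Lipschitz constant. The method starts at an exterior point, meaning a point where the gap function is negative. The assumptions on the operator must hold on the convex hull of this point and the feasible set, together with a uniformity condition that is automatic in finite dimensions. We prove that the gap at iteration $n$ is $O(1/\sqrt n)$, and that a restarted variant converges linearly under strong pseudo-monotonicity. Examples show that the underlying iteration can fail with bounded step-sizes or with a feasible start. They also show that the linear dependence on the initial step-size is optimal among averaging methods, up to logarithms.

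**Keywords** Variational inequality · pseudo-monotonicity · nondecreasing step-sizes · gap function · successive averages

**Mathematics Subject Classification** 65K15 · 47J25 · 90C33 · 90B20

## 1 Introduction

Many equilibrium models in economics and transportation are variational inequalities (VIs), given by an operator $F$ and a convex set $C$. Projection methods for VIs are built on the step $s_n=P_C(t_n-\nu_nFt_n)$. Their analysis usually needs the step-size $\nu_n$ to be small compared with the inverse Lipschitz constant of $F$.

For pseudo-monotone VIs, Thong, Vuong, Anh and Muu [15] analyzed an inertial projection and contraction method with the rule of Liu and Yang [10],
$$\nu_{n+1}=\min\Big\{\frac{\mu\|t_n-s_n\|}{\|Ft_n-Fs_n\|},\ \nu_n+\alpha_n\Big\},\qquad \sum_n\alpha_n<\infty .$$
They call these step-sizes nondecreasing, since the increments $\alpha_n$ permit growth. However, the first entry of the minimum still cuts any step-size that is too large. The adaptive rules of [11,12,14] contain similar safeguards. This suggests a question: *Can a method with one projection per iteration solve pseudo-monotone VIs if its step-sizes are never reduced, however large the first one is?*

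The closest results concern monotone operators. Fukushima [3] showed that, under strong monotonicity, $s_n-t_n$ is a descent direction for a regularized gap function at every step-size. Zhu and Marcotte [18] treated monotone operators by weakening the regularization, which amounts to increasing the step-size. The limit $\nu_n=\infty$ is generalized fictitious play [4], known in transportation as the method of successive averages [13]; see [5,6,7] for its convergence. Chen and Mazumdar [1] obtained a last-iterate rate of order $n^{-1/2}$, up to logarithms, for a smoothed version on monotone VIs. Hyperplane methods [8] allow any fixed step-size beyond the monotone case, but need a line search and a second projection in every iteration.

We show that averaging with long steps can cycle when $F$ is only pseudo-monotone (Theorem 4). The remedy is to approach $C$ from the region where the gap function is negative. Pseudo-monotonicity does not make the gap decrease, but it preserves its sign up to small errors, and we absorb these errors by raising a loading factor slowly to one. We borrow the regularized gap function from [3], its vanishing regularization from [18], and the idea of gradual loading from incremental traffic assignment [13]. To our knowledge, the sign-preservation argument is new.

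This answers the question affirmatively for bounded $C$ and an exterior start, under conditions (A1) and (A2) below. The cases covered include:

- network equilibrium problems with positive Lipschitz costs that are pseudo-monotone on the partially loaded flows;
- the operators of [15, Theorem 1] that have no zero in $C$, for which an exterior point always exists;
- all monotone Lipschitz VIs on bounded sets, after adding one coordinate.

The best-iterate estimate in [15] corresponds to a gap of order $n^{-1/2}$. We obtain this order at every iteration, with explicit constants. We do not treat non-monotone operators with a zero in $C$. Without strong pseudo-monotonicity we prove that weak cluster points are solutions, and do not claim convergence of the whole sequence.

Section 2 introduces exterior points. Section 3 contains the algorithm and its analysis, and Section 4 treats strongly pseudo-monotone operators. Section 5 gives applications and three examples on the limits of the method. Section 6 concludes.

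## 2 Preliminaries

Throughout, $C$ is a nonempty, bounded, closed and convex subset of a real Hilbert space $H$. The problem VI$(F,C)$ asks for $x^*\in C$ such that
$$\langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in C .$$
Its solution set is denoted by $\Omega$. The gap function
$$g(x):=\max_{y\in C}\langle Fx,x-y\rangle$$
is nonnegative on $C$, and its zeros in $C$ are the solutions.

**Definition 1** Let $\kappa\ge0$, and suppose that for all $x,y$ in a given set
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge\kappa\|y-x\|^2. \tag{1}$$
Then $F$ is *pseudo-monotone* on that set. If $\kappa>0$, it is *$\kappa$-strongly pseudo-monotone*.

**Definition 2** A point $o\in H$ is *exterior* if $g(o)<0$.

**Lemma 1** ([2,16]) *Let $F$ be continuous and pseudo-monotone on $C$. Then $\Omega\ne\emptyset$. A point $x\in C$ belongs to $\Omega$ if and only if $\langle Fy,y-x\rangle\ge0$ for all $y\in C$.*

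We place the origin at the starting point of the method and set
$$K:=\operatorname{conv}(\{0\}\cup C)=\{\gamma y:\ 0\le\gamma\le1,\ y\in C\}.$$
Our assumptions are:

**(A1)** $F$ is pseudo-monotone and $L$-Lipschitz continuous on $K$.

**(A2)** $\sigma:=\inf\{\langle F(\gamma y),y\rangle:\ 0\le\gamma\le1,\ y\in C\}>0$.

We fix a number $D\ge\operatorname{diam}K$. Taking $\gamma=0$ in (A2) shows that the origin is exterior. The converse holds in the usual settings.

**Lemma 2** *Assume (A1) and $g(0)<0$. Then (A2) holds in each of the following cases:*

*(i) $C$ is compact;*

*(ii) $F$ is monotone or strongly pseudo-monotone on $K$;*

*(iii) $F$ is continuous and pseudo-monotone on $H$, and $x\mapsto\|Fx\|$ is weakly lower semicontinuous.*

*Proof* Put $\sigma_0=-g(0)$, so that $\langle F0,y\rangle\ge\sigma_0$ on $C$. If $\langle F(\gamma y),y\rangle\le0$ with $\gamma>0$, then (1) gives $\langle F0,y\rangle\le0$, which is false. Hence all the numbers in (A2) are positive. This proves (i), and shows that $F$ has no zero in $K$.

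(ii) Monotonicity gives $\sigma=\sigma_0$. Under strong pseudo-monotonicity,
$$\langle F(\gamma y),y\rangle\ge\max\{\kappa\gamma\|y\|^2,\ \sigma_0-\gamma LD^2\},$$
and $\|y\|\ge\sigma_0/\|F0\|$.

(iii) By continuity there is $r>0$ such that $\langle F(\gamma v),y-v\rangle\ge0$ whenever $\|v\|\le r$, $0<\gamma\le1$ and $y\in C$. Applying (1) to $\gamma v$ and $\gamma y$ gives $\langle F(\gamma y),y-v\rangle\ge0$. Thus $\langle F(\gamma y),y\rangle\ge r\|F(\gamma y)\|$. Finally, $\|F\cdot\|$ attains a positive minimum on the weakly compact set $K$. ∎

**Lemma 3** *Let $F$ be as in Lemma 2(iii). An exterior point exists if and only if $F$ has no zero in $C$.*

*Proof* If $Fy=0$ with $y\in C$, then (1) gives $g(o)\ge\langle Fo,o-y\rangle\ge0$ for every $o$.

Conversely, let $o_r$ solve the VI on $\{x:\operatorname{dist}(x,C)\le r\}$. Then $g(o_r)\le-r\|Fo_r\|$. If $Fo_r=0$ for all $r>0$, any weak cluster point of $\{o_{1/k}\}$ is a zero of $F$ in $C$. Otherwise some $o_r$ is exterior. ∎

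**Remark 1** Let $F$ be as in Lemma 3. Suppose that $C$ lies in the ball of radius $R$ about the origin, and that $F$ has no zero in the closed ball $B$ of radius $2R$. Then an exterior point can be found without projecting onto $C$. Starting from $v_1\in B$, run the normalized gradient iteration (compare [9])
$$v_{k+1}=P_B\Big(v_k-\frac{Fv_k}{k\|Fv_k\|}\Big)$$
until $\langle Fv_k,v_k\rangle<-R\|Fv_k\|$. This inequality implies $g(v_k)<0$.

To see that the iteration stops, let $v^*$ solve VI$(F,B)$. Then $\|v^*\|=2R$ and $Fv^*=-cv^*$ with $c>0$, so the test holds within some distance $r$ of $v^*$. At all other $v\in B$ we have $\langle Fv^*,v-v^*\rangle\ge cr^2/2$. Hence $\langle Fz,v-z\rangle\ge0$ for all $z$ in a fixed ball of radius $r'>0$ about $v^*$, and (1) gives $\langle Fv,v-v^*\rangle\ge r'\|Fv\|$. If the test never held, we would have $\|v_{k+1}-v^*\|^2\le\|v_k-v^*\|^2-2r'/k+1/k^2$ for all $k$, which is impossible.

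The following constants appear only in the analysis:
$$\eta:=\frac{\sigma^2}{\sigma+LD^2},\qquad \chi:=\frac{LD^2}{\eta},\qquad M:=\sup_{t\in K,\,y\in C}|\langle Ft,y\rangle| .$$
For $\nu>0$ and a fixed $\rho\in[0,D]$, define
$$h_\nu(t):=\min_{y\in C}\Big\{\langle Ft,y\rangle+\frac{\|y-t\|^2-\rho^2}{2\nu}\Big\}. \tag{2}$$
The minimum is attained at $s=P_C(t-\nu Ft)$, which satisfies
$$\langle \nu Ft+s-t,\ y-s\rangle\ge0\quad\forall y\in C. \tag{3}$$

## 3 The Algorithm and Convergence Analysis

**Algorithm 1**

**Step 0.** Choose any $\nu_*\ge0$ and $\omega>0$. Take $\rho=D$ in (2). Set $t_0=0$, $\gamma_0=\ell_0=0$, $\tau_0=1/4$ and $n=0$.

**Step 1.** Put $\nu_n=\nu_*+\omega/\sqrt{\tau_n}$ and compute $s_n=P_C(t_n-\nu_nFt_n)$.

**Step 2.** Compute
$$t^+=(1-\tau_n)t_n+\tau_n\ell_ns_n,\qquad \gamma^+=(1-\tau_n)\gamma_n+\tau_n\ell_n,\qquad \ell^+=\ell_n+\frac{\tau_n}2(1-\ell_n). \tag{4}$$

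**Step 3.** If $\langle Ft^+,t^+\rangle\le\ell^+h_{\nu_n}(t^+)$, accept: set $(t_{n+1},\gamma_{n+1},\ell_{n+1})=(t^+,\gamma^+,\ell^+)$ and $\tau_{n+1}=\tau_n$. Otherwise reject: keep the current triple and set $\tau_{n+1}=\tau_n/4$. Increase $n$ by one and return to Step 1.

The approximate solution is $x_n:=t_n/\gamma_n$, with $x_n:=s_n$ while $\gamma_n=0$. We call $\ell_n$ the loading factor and write $\varepsilon_n:=1-\ell_n$.

**Remark 2** The sequence $\{\nu_n\}$ is nondecreasing and exceeds the arbitrary number $\nu_*$. A failed test increases the step-size and reduces the averaging weight $\tau_n$. After an acceptance, the projection computed for the test is $s_{n+1}$. An iteration therefore costs one evaluation of $F$ and one projection, with one more projection after a rejection. The proof of Lemma 7 shows that there are only $O(1+\log(1/\varepsilon_n))$ rejections before iteration $n$.

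Call a triple $(t,\gamma,\ell)$ *admissible for $\nu$* if
$$t\in\gamma C,\qquad 0\le\gamma\le\ell<1,\qquad 1-\gamma\le2(1-\ell), \tag{5}$$
$$\langle Ft,t\rangle\le\ell\,h_\nu(t). \tag{6}$$
The update (4) preserves (5). Indeed, $C$ is convex, $\gamma^+\le\ell_n$, and
$$1-\gamma^+\le2(1-\tau_n)\varepsilon_n+\tau_n\varepsilon_n=2(1-\ell^+).$$
For $\rho=D$ and $t\in K$, the quantity $h_\nu(t)$ is nondecreasing in $\nu$. Hence $(t_n,\gamma_n,\ell_n)$ is admissible for $\nu_n$ at every iteration, and $x_n\in C$.

**Lemma 4** *Assume (A1) and (A2). If $(t,\gamma,\ell)$ is admissible for $\nu\ge2D^2/\eta$, then $h_\nu(t)\ge3\eta/4$.*

*Proof* If $\gamma>\eta/\sigma$, then $\ell h_\nu(t)\ge\langle Ft,t\rangle\ge\gamma\sigma>\eta$. Otherwise $\langle Ft,y\rangle\ge\sigma-\gamma LD^2\ge\eta$ for all $y\in C$, and $\rho^2/(2\nu)\le\eta/4$. ∎

The next lemma is the central estimate. Its idea is that the inequality $\langle Ft,\ell s-t\rangle\ge0$ persists, by (1), as $t$ moves toward $\ell s$.

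**Lemma 5** *Assume (A1), (A2), and (1) on $K$ with some $\kappa\ge0$. Let $(t,\gamma,\ell)$ be admissible for $\nu$, and put*
$$s=P_C(t-\nu Ft),\qquad \varepsilon=1-\ell,\qquad d=\ell s-t,\qquad q=\frac{\|s-t\|^2-\rho^2}{2\nu}.$$
*Suppose that*
$$\nu\ge\frac{2D^2}\eta,\qquad 0<\tau\le\frac1{4\chi+2},\qquad 2\tau q\le\eta\varepsilon. \tag{7}$$
*Let $t^+=t+\tau d$ and $\ell^+=\ell+\tau\varepsilon/2$. Then there is a number $b$ with $|b|\le2|q|/\eta$ such that, for $p=d+bs$,*
$$\begin{aligned}\frac{\langle Ft^+,t^+\rangle-\ell^+h_\nu(t^+)}{\tau}\le{}&-\frac{\eta\varepsilon}4-(1-\tau)\kappa\|p\|^2+LD|b|\big(\|p\|+\|d\|\big)\\&+\frac{\rho^2}{2\nu}+\frac{\|s-t\|\,\|d\|}{\nu}+\Big(\frac{\nu L^2}2+L\Big)\tau\|d\|^2 .\end{aligned}\tag{8}$$

*Proof* We have $h_\nu(t)=\langle Ft,s\rangle+q$ and $|q|\le\eta/4$. Lemma 4 therefore gives $\langle Ft,s\rangle\ge\eta/2$. Define
$$b:=\frac{\ell q}{\langle Ft,s\rangle}.$$
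Then $|b|\le2|q|/\eta$, $\ell+b\ge0$ and $\tau b\le\varepsilon$. By (6),
$$\langle Ft,p\rangle=\ell h_\nu(t)-\langle Ft,t\rangle\ge0 .$$
The point $z:=t+\tau p=(1-\tau)t+\tau(\ell+b)s$ lies in $K$, because
$$(1-\tau)\gamma+\tau(\ell+b)\le\ell+\tau b\le1 .$$
So (1) yields $\langle Fz,p\rangle\ge\kappa\tau\|p\|^2$. Since $\|z-t^+\|\le\tau|b|D$, we obtain
$$\langle Ft^+,p\rangle\ge\kappa\tau\|p\|^2-\tau LD|b|\,\|p\|. \tag{9}$$

Next we bound $h_\nu(t^+)$ from below. Let $\Delta=Ft^+-Ft$, take $y\in C$, and put $w=y-s-\tau d$. Expanding $y-t^+=(s-t)+w$ and using (3) gives
$$\langle Ft^+,y\rangle+\frac{\|y-t^+\|^2-\rho^2}{2\nu}\ge\langle Ft^+,s\rangle+q+\langle\Delta,w\rangle+\frac{\|w\|^2}{2\nu}+\tau\langle\Delta,d\rangle-\frac\tau\nu\langle s-t,d\rangle .$$
Here $\langle\Delta,w\rangle+\|w\|^2/(2\nu)\ge-\nu\|\Delta\|^2/2$ and $\|\Delta\|\le L\tau\|d\|$. Therefore
$$h_\nu(t^+)\ge\langle Ft^+,s\rangle+q-\tau E,\qquad E:=\frac{\|s-t\|\,\|d\|}{\nu}+\Big(\frac{\nu L^2}2+L\Big)\tau\|d\|^2 .$$
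Now use $t^+=\ell s-(1-\tau)d$, $d=p-bs$ and $b\langle Ft,s\rangle=\ell q$. Together with (9), these give
$$\begin{aligned}\langle Ft^+,t^+\rangle-\ell h_\nu(t^+)&\le-(1-\tau)\langle Ft^+,d\rangle-\ell q+\tau E\\&=(1-\tau)\big(b\langle\Delta,s\rangle-\langle Ft^+,p\rangle\big)-\tau\ell q+\tau E\\&\le\tau\Big(-(1-\tau)\kappa\|p\|^2+LD|b|(\|p\|+\|d\|)+\frac{\rho^2}{2\nu}+E\Big).\end{aligned}$$

Finally, (2) shows that $h_\nu$ is Lipschitz on $K$ with constant $LD+D/\nu$. Hence
$$h_\nu(t^+)\ge\frac{3\eta}4-\tau\eta\Big(\chi+\frac12\Big)\ge\frac\eta2 .$$
Thus $(\ell^+-\ell)h_\nu(t^+)\ge\tau\eta\varepsilon/4$, and (8) follows. ∎

Put
$$c_1:=\frac{(8\chi+6)D^2}{\eta\,\omega}+2\chi L\omega,\qquad c_2:=2\chi L\nu_*+4\chi+2 .$$

**Lemma 6** *Assume (A1) and (A2). Let $\rho=D$ and $\nu=\nu_*+\omega/\sqrt\tau$. If $(t,\gamma,\ell)$ is admissible for $\nu$ and $1-\ell\ge c_1\sqrt\tau+c_2\tau$, then the test in Step 3 is passed.*

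*Proof* The hypothesis gives
$$\frac{(8\chi+6)D^2}{\eta\nu}+(2\chi L\nu+4\chi+2)\tau\le\varepsilon\le1 .$$
Since $q\le0$, this implies (7). We also have $|b|\le D^2/(\nu\eta)$ and $0\le\ell+b\le\ell$. So $p$, $d$ and $s-t$ all have norm at most $D$. The nonnegative terms on the right of (8) add up to at most
$$\frac{2\chi D^2}{\nu}+\frac{3D^2}{2\nu}+\Big(\frac{\nu L^2}2+L\Big)\tau D^2=\frac\eta4\Big(\frac{(8\chi+6)D^2}{\eta\nu}+(2\chi L\nu+4\chi)\tau\Big)\le\frac{\eta\varepsilon}4 .\qquad∎$$

**Lemma 7** *Under (A1) and (A2), Algorithm 1 satisfies*
$$\varepsilon_n\le\frac{7c_1}{\sqrt n}+\frac{24c_2}{n}\qquad\forall n\ge1 .$$

*Proof* The numbers $N_n:=16c_1^2/\varepsilon_n^2+8c_2/\varepsilon_n$ are nondecreasing. If iteration $j$ is rejected, Lemma 6 gives $\varepsilon_j<c_1\sqrt{\tau_j}+c_2\tau_j$, whence $4/\tau_j\le N_j$. Also $1/\tau_0\le N_0$. By induction, $1/\tau_n\le N_n$ for all $n$. In particular, at most $\log_4N_n$ of the first $n$ iterations are rejected.

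If iteration $j$ is accepted, then $\varepsilon_{j+1}=(1-\tau_j/2)\varepsilon_j$, so
$$N_{j+1}\ge(1+\tau_j/2)N_j\ge N_j+\tfrac12 .$$
Hence at most $2N_n$ of the first $n$ iterations are accepted. Therefore $n\le3N_n$, that is, $n\varepsilon_n^2\le48c_1^2+24c_2\varepsilon_n$. Solving this inequality proves the lemma. ∎

**Theorem 1** *Assume (A1) and (A2). For every $\nu_*\ge0$ and $\omega>0$, all weak cluster points of the sequence $\{x_n\}$ generated by Algorithm 1 belong to $\Omega$. If $C$ is compact, then $\operatorname{dist}(x_n,\Omega)\to0$.*

*Proof* Since $\rho=D$, we have $h_{\nu_n}(t_n)\le\langle Ft_n,y\rangle$ for all $y\in C$. So (6) gives
$$\langle Ft_n,\ell_ny-t_n\rangle\ge0\quad\forall y\in C. \tag{10}$$
By (1), $\langle F(\ell_ny),\ell_ny-t_n\rangle\ge0$. Lemma 7 shows that $\ell_n\to1$ and $\|x_n-t_n\|\le2\varepsilon_nD\to0$. If $x_{n_k}\rightharpoonup\bar x$, then $\bar x\in C$ and $\langle Fy,y-\bar x\rangle\ge0$ for all $y\in C$. Lemma 1 gives $\bar x\in\Omega$. The last assertion follows by compactness. ∎

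**Theorem 2** *Assume (A1) and (A2). For every $n\ge1$, Algorithm 1 satisfies*
$$g(x_n)\le(3M+2LD^2)\Big(\frac{7c_1}{\sqrt n}+\frac{24c_2}{n}\Big).$$
*The constant $c_1$ does not depend on $\nu_*$, and $c_2$ is affine in $\nu_*$.*

*Proof* Let $(t,\gamma,\ell)$ satisfy (5), with $t=\gamma x$ and $x\in C$. Put $\varepsilon=1-\ell$. For $y\in C$,
$$x-y=(t-\ell y)+(1-\gamma)x-\varepsilon y ,$$
and $\|Fx-Ft\|\le2\varepsilon LD$. Hence
$$g(x)\le\max_{y\in C}\langle Ft,t-\ell y\rangle+(3M+2LD^2)\varepsilon. \tag{11}$$
Now apply (10) and Lemma 7. ∎

If bounds on the constants are known, no test is needed.

**Corollary 1** *Assume (A1) and (A2), and let $n_0\ge1+(c_1+c_2)^2$. Run (4) from $t_0=0$, $\gamma_0=\ell_0=0$, accepting every step, with*
$$\tau_n=\frac1{n+n_0},\qquad \nu_n=\nu_*+\omega\sqrt{n+n_0}.$$
*Then $g(x_n)\le(3M+2LD^2)\sqrt{n_0/(n+n_0)}$.*

*Proof* Multiplying the inequalities $\frac{j-1}j\le(1-\frac1{2j})^2\le\frac j{j+1}$ for $j=n_0,\dots,n_0+n-1$ gives
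$$(n_0-1)\tau_n\le\varepsilon_n^2\le n_0\tau_n .$$
By the left inequality, Lemma 6 applies at every step, so every triple is admissible. The right inequality, (10) and (11) finish the proof. ∎

## 4 A Linear Convergence Analysis

The choice $\rho=D$ keeps a triple admissible when the step-size increases. For strongly pseudo-monotone operators only finitely many increases are needed, so we can afford to restart instead.

**Algorithm 2** Proceed as in Algorithm 1, with two changes. Take $\rho=0$. After a rejection, set $\tau_{n+1}=\tau_n/4$ and $(t_{n+1},\gamma_{n+1},\ell_{n+1})=(0,0,0)$.

This variant uses no constant of the problem. Its triples are again admissible for the current step-size.

**Theorem 3** *Let $F$ be $L$-Lipschitz continuous and $\kappa$-strongly pseudo-monotone on $K$, and let $g(0)<0$. For every $\nu_*\ge0$ and $\omega>0$, the step-sizes of Algorithm 2 are nondecreasing and eventually constant, and $\{x_n\}$ converges R-linearly to the unique solution $x^*$.*

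*Proof* Condition (A2) holds by Lemma 2. Let $(t,\gamma,\ell)$ be admissible for $\nu$, with $t=\gamma x$ and $x\in C$. We use the notation of Lemma 5 and put $r=\|s-t\|$, so that $q=r^2/(2\nu)$.

First we bound $q$. We have $h_\nu(t)\ge\langle Ft,t\rangle$: this follows from (6) and (A2) if $\gamma>0$, and from (A2) alone if $\gamma=0$. Strong convexity of the function minimized in (2) then gives
$$\frac{\|x-s\|^2}{2\nu}\le\langle Ft,x\rangle+\frac{\|x-t\|^2}{2\nu}-h_\nu(t)\le2\varepsilon M+\frac{\|x-t\|^2}{2\nu}.$$
Since $r^2\le2\|x-s\|^2+2\|x-t\|^2$ and $\|x-t\|\le2\varepsilon D$,
$$q\le\Big(4M+\frac{8D^2}\nu\Big)\varepsilon. \tag{12}$$
Let $\nu=\nu_*+\omega/\sqrt\tau$. By (12), all conditions in (7) hold once $\tau$ is below a threshold that does not depend on the triple.

For such $\tau$ we have $|b|\le r^2/(\nu\eta)$ and $\|bs\|\le r/2$. From $p=(s-t)-\varepsilon s+bs$ we obtain
$$\|p\|\le\tfrac32D,\qquad r\le2\|p\|+2\varepsilon D .$$
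Also $\|d\|\le\min\{D,\,r+\varepsilon D\}$. The nonnegative terms on the right of (8) therefore add up to at most
$$\theta\,(r^2+\varepsilon^2D^2)\le8\theta\|p\|^2+9\theta D^2\varepsilon,\qquad \theta:=\frac{3\chi+2}\nu+(\nu L^2+2L)\tau .$$
Now $\theta\to0$ as $\tau\to0$. Once $8\theta\le3\kappa/4$ and $9\theta D^2\le\eta/4$, the right side of (8) is nonpositive for every admissible triple. Hence there are only finitely many rejections.

After the last rejection, $\tau_n$ and $\nu_n$ have constant values $\tau$ and $\nu$, and $\varepsilon_{n+1}=(1-\tau/2)\varepsilon_n$. By (6) and (3), for all $y\in C$,
$$\langle Ft,t-\ell y\rangle\le\ell\big(q+\langle Ft,s-y\rangle\big)\le q+\frac{rD}\nu .$$
With (11) and (12), this yields $g(x_n)=O(\sqrt{\varepsilon_n})$. Finally, (1) gives
$$\kappa\|x_n-x^*\|^2\le\langle Fx_n,x_n-x^*\rangle\le g(x_n).\qquad∎$$

## 5 Illustrations

### 5.1 Network equilibrium flow and monotone problems

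In the network model of [15, Section 5.2], the feasible set is a polytope $C$ of nonnegative flows meeting a nonzero demand, and $F$ gives the arc costs. If the costs at zero flow are positive, then $g(0)<0$. Thus the empty network is an exterior point, and (A2) follows from (A1) by Lemma 2(i). The iterate $t_n$ is a flow that carries the fraction $\gamma_n$ of the demand.

Next, let $F$ be monotone and Lipschitz continuous on any bounded closed convex set $C$, translated so that $0\in C$. Choose $c>g(0)$ and define
$$\hat C=C\times\{1\},\qquad \hat F(v,\gamma)=(Fv,\ c+\gamma).$$
The origin is exterior for this problem, and the gap of $(v,1)$ equals $g(v)$. The operator $\hat F$ is monotone on $C\times[0,1]$, and strongly monotone if $F$ is. So Theorems 1 and 2 apply, and so does Theorem 3 in the strongly monotone case. Here $F$ may vanish in $C$, and it is evaluated only on $C$.

### 5.2 A feasible start can fail

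Starting (4) with $\gamma_0=\ell_0=1$ gives the averaged projection method
$$x^{n+1}=(1-\tau_n)x^n+\tau_nP_C(x^n-\nu_nFx^n),\qquad x^0\in C. \tag{13}$$
In this subsection, subscripts on $x$, $s$ and $F$ denote coordinates.

**Theorem 4** *Let $C$ be the unit simplex in $\mathbb R^{150}$. There exist an operator $F$ with positive components satisfying (A1) and (A2), and a vertex $x^0$ of $C$, with the following property. Whenever $\nu_n\ge2\cdot10^6$ and $0<\tau_n\le1/300$ for all $n$, the iterates (13) satisfy $g(x^n)\ge1/180000$ for all $n$. The same holds if the projection is replaced by any minimizer of $\langle Fx^n,\cdot\rangle$ over $C$.*

*Proof* **The operator.** Let $\delta=1/300$ and $\Lambda=1+4/\delta$. With indices modulo $150$, put
$$v_j(x)=x_{j-49}+\dots+x_j-x_{j+1}-\tfrac12 .$$
On $K$ we have $v_j\le1/2$. Call $j$ *active* at $x\in K$ if $v_j(x)>0$. The windows $\{j-49,\dots,j\}$ of two active indices must overlap, so the active indices lie in a block of $50$ consecutive indices. Number all indices by $150$ consecutive integers without splitting this block. For $\zeta\ge0$, define the convex function
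$$f_\zeta(x)=\sum_lx_l+\frac12\sum_j\frac{\max\{v_j(x),0\}^2}{1+\zeta\Lambda^j}.$$
Let $\zeta(x)$ be the least $\zeta\ge0$ with $f_\zeta(x)\le1+\delta^2/4$, and set
$$w_j=\frac{\max\{v_j(x),0\}}{1+\zeta(x)\Lambda^j},\qquad F_l(x)=1+w_l+\dots+w_{l+49}-w_{l-1}.$$
Thus $Fx$ is the gradient of $f_\zeta$ at $x$ for $\zeta=\zeta(x)$. A different numbering shifts all active indices equally and only rescales $\zeta(x)$. Hence $F$ is well defined, and $F_l\ge1/2$.

Near a point with no active index, $\zeta(x)=0$. Near any other point a single numbering can be used, $\zeta(x)$ is bounded, and $\partial f_\zeta/\partial\zeta$ is bounded away from zero for bounded $\zeta$. So $F$ is locally Lipschitz, and therefore Lipschitz on the compact convex set $K$.

To verify pseudo-monotonicity, let $\langle Fx,y-x\rangle\ge0$. Two blocks cover at most $100$ indices, so one numbering serves for both points. By convexity, $f_{\zeta(x)}(y)\ge f_{\zeta(x)}(x)$.

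Suppose that $\zeta(y)<\zeta(x)$. Then $f_{\zeta(x)}(y)\ge f_{\zeta(x)}(x)=1+\delta^2/4$, so $y$ has an active index. It follows that $f_{\zeta(y)}(y)>1+\delta^2/4$, a contradiction. Hence $\zeta(y)\ge\zeta(x)$, and we have
$$f_{\zeta(y)}(x)\le f_{\zeta(y)}(y).$$
This is immediate if $\zeta(y)=\zeta(x)$. Otherwise the right side equals $1+\delta^2/4$, which bounds the left side. Convexity now gives $\langle Fy,y-x\rangle\ge0$. Thus (A1) holds, and $F_l\ge1/2$ gives (A2).

**The projections.** Let $x\in C$ and $v_p(x)\ge\delta$ for some $p$. Write $\zeta=\zeta(x)$. Then $\zeta\Lambda^p\ge1$ and $\sum_jw_jv_j=\delta^2/2$. Consequently
$$\sum_jw_j\ge\delta^2,\qquad \sum_{j>p}w_j\le\frac1{2\zeta\Lambda^p(\Lambda-1)}\le\frac{w_p}4. \tag{14}$$
In particular $F_{p+1}\le1-\frac34w_p$, while $\langle Fx,x\rangle=1+\sum_jw_j(v_j+\frac12)$. Therefore
$$g(x)\ge\delta^2/2. \tag{15}$$

Let $s=P_C(x-\nu Fx)$ with $\nu\ge2\cdot10^6$. By (3), $s_l>0$ implies $F_l-\min_kF_k\le2/\nu<\delta^2/7$. The same is true of a linear minimizer. Let $a$ be the first active index, and consider two cases.

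(a) Suppose $v_a\ge\delta$. By (14) with $p=a$, every $l\ne a+1$ satisfies $F_l-F_{a+1}\ge w_a/2\ge2\delta^2/5$. Hence $s=e_{a+1}$.

(b) Suppose $0<v_a<\delta\le v_{a+1}$. By (14) with $p=a+1$,
$$F_{a+1}\le1+\tfrac54w_{a+1}-w_a,\qquad F_{a+2}\le1-\tfrac34w_{a+1},$$
and $F_l\ge1-\frac14w_{a+1}$ for all other $l$. These other costs exceed the minimum by at least
$$\max\{\tfrac12w_{a+1},\ w_a-\tfrac32w_{a+1}\}\ge\tfrac2{13}\big(w_a+\tfrac54w_{a+1}\big)\ge\tfrac2{13}\delta^2 .$$
Hence $s$ is supported on $\{a+1,a+2\}$.

**The trajectory.** We divide the iterations into phases $a=0,1,\dots$, where phase $a$ ends at its first iterate with $v_a\le0$. We prove the following by induction:

- phase $a$ starts with $v_a\ge1/4$ and $v_j\le0$ for $a-50<j<a$;
- each of its steps falls under (a) or (b);
- if it ends, it has multiplied every coordinate other than $a+1$ and $a+2$ by at most $7/8$.

Take $x^0=e_0$, which satisfies the starting conditions of phase $0$. At the start of phase $a$, each of the coordinates $a-49$ and $a+2$ is zero or has received no mass for $49$ complete phases. Both are therefore at most $(7/8)^{49}<\delta$.

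For $a-50<j\le a$, the affine function $v_j$ is at most $-1/2$ at $e_{a+1}$ and $e_{a+2}$. Steps of types (a) and (b) thus decrease $v_a$ and keep the preceding indices inactive.

Case (a) applies until $v_a<\delta$. Since $v_a(e_{a+1})=-3/2$, by then the iterate has moved a fraction $\lambda$ of the way to $e_{a+1}$, where
$$\tfrac14(1-\lambda)-\tfrac32\lambda<\delta .$$
Hence $\lambda>(1-4\delta)/7>1/8$.

In the rest of the phase, newly added points have total weight less than $2\delta$ as long as $v_a>0$, and at most $3\delta$ after the final step. Throughout this part, including its end,
$$x_{a+1}\ge\tfrac17-\delta,\qquad x_{a+2}\le4\delta,\qquad x_{a-49}\le\delta,\qquad v_a\ge-2\delta .$$
Therefore
$$v_{a+1}=v_a+2x_{a+1}-x_{a-49}-x_{a+2}\ge\tfrac27-9\delta>\tfrac14 .$$
Step by step, this shows that case (b) applies until the phase ends, and that phase $a+1$ starts as required. So (15) holds at every iterate. ∎

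On the same network of $150$ parallel arcs, Algorithm 1 started from the empty network drives the gap to zero by Theorem 2.

### 5.3 Bounded step-sizes can fail

Summable increments, as in [15], keep the step-sizes bounded. No bound fixed in advance suffices for the iteration (4).

**Proposition 1** *For every $\bar\nu>0$ there is a monotone affine problem in $\mathbb R^3$ satisfying (A1) and (A2) with the following property. If (4) is run from $(0,0,0)$ without the test, with $0<\nu_n\le\bar\nu$, $0<\tau_n\le1/4$ and $\sum_n\tau_n=\infty$, then $\liminf_n\operatorname{dist}(x_n,\Omega)\ge1/2$.*

*Proof* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $L=1/(100\bar\nu)$ and
$$C=\{|v|\le3\}\times\{1\},\qquad F(v,\gamma)=(iL(v-1),\,4L).$$
The origin is exterior, and the only solution is $(1,1)$.

Write $t_n=(v_n,\gamma_n)$. The first component of $s_n$ lies within $0.04$ of $v_n$, so $|v_{n+1}|\le|v_n|+0.04\tau_n$. Let $N$ be the first index with $\varepsilon_N\le1/20$. Then $\sum_{n<N}\tau_n<7$, and hence $|v_N-1|\ge0.72$.

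For $n\ge N$ we have $|v_{n+1}-v_n|\le0.05$. If in addition $|v_n-1|\le1$, the disc constraint is inactive and
$$|v_{n+1}-1|=\big|(1-i\tau_n\ell_n\nu_nL)(v_n-1)-\tau_n\varepsilon_nv_n\big|\ge|v_n-1|-2\tau_n\varepsilon_n .$$
Since $\sum_{n\ge N}2\tau_n\varepsilon_n=4\varepsilon_N\le0.2$, we get $|v_n-1|\ge0.52$ for all $n\ge N$. Finally, $\|x_n-t_n\|\to0$. ∎

### 5.4 The cost of a large first step-size

Call a method *averaging* if its successive projections are $s_n=P_C(t_n-\nu_nFt_n)$ with $t_n\in\operatorname{conv}\{0,s_0,\dots,s_{n-1}\}$, and its output lies in the convex hull of the projections computed. It may evaluate $F$ without limit. Algorithms 1 and 2 are averaging methods.

The next example realizes on a network the game in which the larger number wins. That game is a known obstacle for best-response algorithms [17].

**Theorem 5** *For each $k\ge1$ there is a network problem with positive, monotone, $1$-Lipschitz affine costs on which every averaging method with step-sizes larger than $\nu_*=4k2^k$ needs at least*
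$$2^k\ \ge\ \frac{\nu_*}{4\log_2\nu_*}$$
*projections to reach a gap below $1/2$. Algorithm 1 with this $\nu_*$, $\omega=1$ and $D=\sqrt{2k}$ reaches such a gap with $O(\nu_*\log\nu_*)$ projections.*

*Proof* Take a complete binary tree of depth $k$ and merge its $m=2^k$ leaves into a sink. Let $y_1,\dots,y_m$ be the incidence vectors of the root-to-sink paths, from left to right. Their convex hull $C$ is the set of unit flows.

On each pair of sibling arcs, define $(Sf)_{\rm left}=f_{\rm right}$ and $(Sf)_{\rm right}=-f_{\rm left}$. Then $S$ is a skew isometry, and
$$\langle Sy_j,y_l\rangle=\operatorname{sign}(j-l).$$
Let $Ff=Sf+c$, where $c$ equals $2$ on every arc, plus $l/(2m)$ on the last arc of path $l$.

We claim that $s_n\in\operatorname{conv}\{y_1,\dots,y_{n+1}\}$ for $n<m$. By induction, $t_n=\sum_{j\le n}p_jy_j$ with $p_j\ge0$. For $l>n$,
$$\langle Ft_n,y_l\rangle=2k+\frac l{2m}-\sum_jp_j .$$
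If $s_n$ used a path $l>n+1$, shifting flow from it to path $n+1$ in (3) would give
$$\frac{\nu_n}{2m}\le\langle s_n-t_n,\ y_{n+1}-y_l\rangle\le2k .$$
This contradicts $\nu_n>4km$ and proves the claim.

After fewer than $m$ projections, the output $x$ therefore lies in $\operatorname{conv}\{y_1,\dots,y_{m-1}\}$. Hence
$$g(x)\ge\langle Fx,x-y_m\rangle=1+\langle c,x-y_m\rangle\ge\tfrac12 .$$

For the upper bound, note that $L=1$, $\sigma\ge2k$, $\eta\ge k$, $\chi\le2$ and $M\le2k+2$. Thus $c_1\le48$ and $c_2\le4\nu_*+10$. By Theorem 2, $O(k\nu_*)$ iterations suffice. ∎

## 6 Conclusions

Under (A1) and (A2), a pseudo-monotone VI on a bounded set can be solved without ever reducing the step-size of the projection. The gap is $O(1/\sqrt n)$ at every iteration, and a restarted variant converges linearly under strong pseudo-monotonicity. The underlying iteration can fail with a feasible start or with a preassigned bound on the step-sizes. Among averaging methods, the worst-case cost of a large first step-size is linear, up to logarithms.

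It remains open whether comparable rates are possible with nondecreasing step-sizes when a non-monotone operator vanishes in $C$, or is pseudo-monotone on $C$ alone.
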